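# Sharp Limits on Improving Optimal Shrinkage via Mixed Hölder Regularity with Unknown Trees under High-Dimensional White Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when mixed Hölder regularity on unknown partition trees allows an estimator to improve on optimal singular value shrinkage in worst-case Frobenius risk. The signal $S$ is a $p\times n$ matrix of rank $r$, with bounded singular values and mixed Hölder($\alpha$) constant at most $L$. The noise is white Gaussian with variance $1/n$, and $p/n\to\beta$. We assume that $K=(nL)^{1/\alpha}$ tends to infinity, that $K\le n^{1-\tau}$ for some $\tau>0$, and that $r=O(\log K)$.

For a prescribed spectrum with a nonzero limit, optimal shrinkage is asymptotically minimax if and only if the limit of $(\log K)/r$ is at least an explicit constant. In particular, at fixed rank no order of smoothness improves even the leading constant. For square matrices with a bound on the operator norm, we find the exact minimax constant on both sides of the transition. For square matrices whose singular values all lie below the BBP threshold, the minimax risk is asymptotic to $\min\{\|S\|_F^2,\,4\log K\}$. The least favorable signals come from random codes whose digits the two trees read in opposite orders. The improvements we establish are information-theoretic, with no claim of computational efficiency.

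## 1 Introduction

We consider the recovery of a matrix $S$ from
$$\widetilde S=S+Z\in\mathbb R^{p\times n},\qquad Z_{xy}\ \text{i.i.d. }N(0,1/n),\qquad \beta_n:=p/n\to\beta\in(0,\infty). \tag{1}$$
The signal has low rank, and it is smooth once its rows and columns are organized by suitable trees. We first recall what each assumption gives by itself.

### 1.1 Spiked Model and Optimal Shrinkage

Write $S=\sum_{i\le r}d_i\mathbf u_i\mathbf v_i^\top$. At fixed rank, a component of strength $d$ produces an outlying singular value when $d>\beta^{1/4}$, the Baik–Ben Arous–Péché (BBP) threshold. The squared cosines between its true and empirical singular vectors tend to [4]
$$a_1=\frac{(d^4-\beta)_+}{d^4+\beta d^2},\qquad a_2=\frac{(d^4-\beta)_+}{d^4+d^2}.$$
Optimal shrinkage ($\mathcal{OS}$) replaces each singular value $s$ of $\widetilde S$ by
$$\varphi^*(s)=s^{-1}\sqrt{(s^2-\beta-1)^2-4\beta}\ \mathbf 1\{s\ge1+\sqrt\beta\}.$$
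Its limiting loss per component is [2, 3]
$$\mathcal R(d)=d^2(1-a_1a_2).$$
The eOptShrink algorithm [5] extends this rule to separable noise.

### 1.2 Mixed Hölder Matrices

A partition tree on a finite set is a sequence of nested partitions into *folders*, running from the whole set to the singletons. It is *balanced* if every ratio of child size to parent size lies in a fixed interval $[B_L,B_U]\subset(0,1)$. The distance between two distinct points is the fraction of the set occupied by the smallest folder containing both.

Given row and column trees with distances $d_X$ and $d_Y$, a matrix is mixed Hölder($\alpha$) with constant $L$ if
$$|S_{xy}-S_{xy'}-S_{x'y}+S_{x'y'}|\le L\,d_X(x,x')^\alpha d_Y(y,y')^\alpha . \tag{2}$$
Such matrices have sparse tensor Haar expansions [6]. When the trees are known, wavelet shrinkage denoises them at a nearly minimax rate [7].

### 1.3 Motivations

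Su [1] combines the two assumptions in the e$\mathcal{OWS}$ pipeline, which shrinks singular values, learns trees from the result, and then shrinks wavelet coefficients. That paper states a convergence rate strictly better than that of $\mathcal{OS}$. It also asks whether learned geometry can reach signals below the BBP threshold. Both matters depend on how much (2) is worth when the trees must be found from the same data.

For block-constant and ordinary Hölder matrices, the cost of unknown row and column labels is known up to constant factors [8, 9]. Such rates cannot decide whether $\mathcal{OS}$ can be improved, since that is a question about the leading constant.

Exact formulas exist for a given prior [10, 11, 12]. Particular priors with many clusters permit recovery below the spectral threshold [13], and channel capacity marks a transition in learning mixtures with exponentially many random centers [14]. Here we need to optimize over all priors compatible with (2).

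### 1.4 Contributions

The relevant parameter is
$$\rho=\lim\frac{\log K}{r},\qquad K:=(nL)^{1/\alpha}.$$
We work in model (1) with bounded singular values, $1\ll K\le n^{1-\tau}$ and $\rho>0$ (Assumption 2.1). There are three results.

1. For a prescribed spectrum, $\mathcal{OS}$ is asymptotically minimax exactly when $\rho\ge\rho_*$, with $\rho_*$ given in (5). Below $\rho_*$, the best possible gain per component is of order $\rho_*-\rho$ (Theorem 4.1).
2. For $p=n$, the minimax risk over signals of rank at most $r$ and operator norm at most $d$ is asymptotic to $r\mathcal R(d\wedge d_\rho)$, for an explicit $d_\rho$. Smoothness is thus worth exactly as much as a cap on the signal strength (Theorem 4.4).
3. For $p=n$ and a spectrum entirely below the BBP threshold, the minimax risk is asymptotic to $\min\{\|S\|_F^2,4\log K\}$ (Corollary 4.5).

The lower bound adapts channel resolvability [15], in which a random code imitates a Gaussian input. The three terms of $\rho_*$ parallel Steinberg's resolvability region for the multiple-access channel [16]. The main new ingredients are a code that fits condition (2) with asymptotically no loss of rate, and a low-rank version of Stam's inequality.

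Section 2 collects the assumptions and background. Section 3 gives the construction, Section 4 the theorems, and Section 5 numerical values. Section 6 discusses open problems, and Appendix A contains the proofs.

## 2 Preliminaries

### 2.1 Required Assumptions

**Assumption 2.1.** Fix $\alpha>0$ and $\tau\in(0,1)$.

- (i) *(Noise.)* Model (1) holds.
- (ii) *(Trees.)* The balance constants are fixed, with $0<B_L\le1/6$ and $2/3\le B_U<1$.
- (iii) *(Smoothness.)* $K\to\infty$ and $K\le n^{1-\tau}$.
- (iv) *(Rank.)* The rank $r$ is constant or tends to infinity, and $(\log K)/r\to\rho\in(0,\infty]$.
- (v) *(Signal strength.)* $0<d_i\le\tau^{-1}$, and $r^{-1}\sum_i\delta_{d_i}$ converges weakly to a law $\nu\ne\delta_0$.

These conditions imply $r=O(\log n)$. A component of bounded strength has entries of typical size $1/n$, so $nL$ measures roughness on the scale of the signal. Condition (iii) allows $nL$ to diverge arbitrarily slowly. For small $\tau$, it also covers constant $L$ when $\alpha>1$.

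Let $\mathcal H$ be the set of matrices that satisfy (2) for some pair of balanced trees. Let $\mathcal O(\mathbf d)$ be the set of matrices with nonzero singular values $d_1,\dots,d_r$, and put $D=\operatorname{diag}(d_i)$. The minimax risk over a set $\Theta$ is
$$\mathfrak M(\Theta)=\inf_{\widehat S}\sup_{S\in\Theta}\mathbb E\|\widehat S-S\|_F^2 .$$
The estimator may depend on $\Theta$, but it is not given the trees. Our sets $\Theta$ are compact, so $\mathfrak M(\Theta)$ is the supremum of the Bayes risks of finitely supported priors [23].

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\overline f=\int f\,d\nu$. Principal submatrices are denoted by $R_H$.

### 2.2 Results on Optimal Shrinkage

Put $\kappa(e)=\frac\beta2(e-1-\log e)$ and define
$$\mathcal I(d)=\min_{0<e\le1}\Big\{\kappa(e)+\tfrac12d^2e+\tfrac12\log\big(1+d^2(1-e)\big)\Big\}. \tag{3}$$
This is the mutual information of a single Gaussian spike [10]. Differentiation shows that the minimizer is $e=1-a_1$. Hence $\mathcal I(d)=d^2/2$ for $d^4\le\beta$, and otherwise
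$$\mathcal I(d)=\frac{\beta}{2d^2}+\frac12\log\frac{d^2(d^2+1)}{d^2+\beta}+\frac\beta2\log\frac{d^2(d^2+\beta)}{\beta(d^2+1)} .$$
The envelope theorem gives
$$\frac{\partial}{\partial t}\mathcal I(\sqrt t\,d)=\frac{\mathcal R(\sqrt t\,d)}{2t}. \tag{4}$$

We also need the capacities
$$\mathcal C_1(d)=\min_e\{\kappa(e)+\tfrac12d^2e\}=\tfrac\beta2\log(1+d^2/\beta),\qquad \mathcal C_2(d)=\tfrac12\log(1+d^2).$$
The threshold is
$$\rho_*=\max\left\{\frac{\overline{\mathcal I}}{1+\beta},\ \ \frac{\overline{\mathcal I}-\overline{\mathcal C}_2}{\beta},\ \ \overline{\mathcal I}-\overline{\mathcal C}_1\right\}. \tag{5}$$
By (3), $\mathcal I\le\mathcal C_1+\mathcal C_2$. When $\beta=1$ we therefore have $\rho_*=\overline{\mathcal I}/2$, and
$$(\mathcal I(d),\mathcal R(d))=\begin{cases}(d^2/2,\ d^2),&d\le1,\\ (\log d^2+\frac1{2d^2},\ 2-d^{-2}),&d>1.\end{cases} \tag{6}$$

Let $\widehat S_{\mathcal{OS}}$ apply $\varphi^*$ to the singular values above $1+\sqrt{\beta_n}+n^{-1/3}$ and discard the others. The fixed-rank loss formula extends to logarithmic rank.

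**Proposition 2.2.** Suppose (1) holds, $r=O(\log n)$, and the $d_i\ge0$ are bounded. Uniformly over $\mathbf d$ and $S\in\mathcal O(\mathbf d)$,
$$\mathbb E\|\widehat S_{\mathcal{OS}}-S\|_F^2=\sum_i\mathcal R(d_i)+o(r).$$

### 2.3 Results on Gaussian Channels

For a bounded random matrix $S$, let $I_S(t)=n^{-1}I(S;\sqrt tS+Z)$. Let $\operatorname{mmse}_S(t)$ be the Bayes risk for estimating $S$ from this observation. The I-MMSE identity [18] states that $I_S'=\operatorname{mmse}_S/2$, which is nonincreasing. Thus, for $s<1<t$,
$$2\,\frac{I_S(t)-I_S(1)}{t-1}\le\operatorname{mmse}_S(1)\le2\,\frac{I_S(1)-I_S(s)}{1-s}. \tag{7}$$
Bound $\operatorname{mmse}_S(t)$ by Proposition 2.2, or by $\sum d_i^2$ near $t=0$, and integrate using (4). For every prior on $\mathcal O(\mathbf d)$ and fixed $t$, this gives
$$I_S(t)\le\sum_i\mathcal I(\sqrt t\,d_i)+o(r). \tag{8}$$

Let $X,X'\in\mathbb R^N$ be bounded or jointly Gaussian, and let $g$ be an independent standard Gaussian vector. We use the following form of Wasserstein continuity (compare [19]):
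$$|I(X;X+g)-I(X';X'+g)|^2\le\min\{N,\ \mathbb E\|X\|^2+\mathbb E\|X'\|^2\}\ \mathbb E\|X-X'\|^2 . \tag{9}$$
Indeed, along the segment $X_s$ from $X$ to $X'$, the derivative of the information is $\mathbb E\langle X_s-\mathbb E[X_s\mid X_s+g],X'-X\rangle$. Cauchy–Schwarz then gives (9). Both (7) and (9) also hold conditionally on side information independent of the noise.

The Fisher information of $X+g$ is $N-\operatorname{mmse}(X\mid X+g)$. Stam's inequality [20] therefore reads
$$I(X;X+g)\ge-\tfrac N2\log\big(1-N^{-1}\operatorname{mmse}(X\mid X+g)\big). \tag{10}$$

For a bounded random matrix $U$ with $r$ columns, a standard Gaussian matrix $G$, and $B\succeq0$, define
$$\Sigma_U=\mathbb EU^\top U,\qquad i_U(B)=n^{-1}I(U;\sqrt n\,UB^{1/2}+G),$$
$$\psi_U(B)=\tfrac12\operatorname{tr}(B\Sigma_U)-i_U(B),\qquad \psi_U^*(A)=\sup_{B\succeq0}\{\tfrac12\operatorname{tr}(AB)-\psi_U(B)\}.$$
The function $\psi_U$ is convex, and $2\nabla\psi_U(B)=\mathbb E\,\overline U^\top\overline U$, where $\overline U$ is the posterior mean in this channel [11, Section 2].

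**Theorem 2.3 (Reeves [11, Theorem 1]).** Let $U\in\mathbb R^{p\times r}$ and $V\in\mathbb R^{n\times r}$, with $p\asymp n$ and $r=O(\log n)$. Suppose their $p+n$ rows are independent, not necessarily identically distributed, and have squared norms at most $(\log n)^{O(1)}/n$. Then, uniformly over such laws and bounded $t$, we have $I_{UV^\top}(t)=F(t)+o(1)$, where
$$F(t)=\min_{0\preceq A\preceq\Sigma_U,\ 0\preceq B\preceq\Sigma_V}\Big\{\tfrac t2\operatorname{tr}(\Sigma_U\Sigma_V-AB)+\psi_U^*(A)+\psi_V^*(B)\Big\}. \tag{11}$$

This is the cited theorem applied to $\sqrt n\operatorname{diag}(U,V)$, with error $(\log n)^{O(1)}n^{-1/5}$. The minimizing matrix there can be taken block diagonal, because deleting its off-diagonal blocks preserves feasibility and cannot increase the objective.

## 3 Proposed Construction

Fix $m\ge1$. Split $\{1,\dots,r\}$ into groups $G_0,\dots,G_m$, where $|G_1|=\dots=|G_m|=b\ge1$ and $G_0$ may be empty. Let $q$ be a power of two with
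$$q\to\infty,\qquad r=O(\log q),\qquad \log q=O(\log n).$$
Group $a$ has a codebook $\mathbf c_a(1),\dots,\mathbf c_a(q)\in\mathbb R^{G_a}$. For $\mathcal A\subseteq\{1,\dots,m\}$, let $H(\mathcal A)$ be the union of the groups $G_a$ with $a\ge1$ and $a\notin\mathcal A$.

**Lemma 3.1.** Fix $C_0$. There are codebooks with empirical mean zero, identity covariance, and squared codeword norms $O(\log q)$ that have the following property. Let $\mathbf c$ concatenate independent uniform codewords from books $1,\dots,m$, and put $j(R)=I(\mathbf c;R^{1/2}\mathbf c+g)$. Uniformly over $0\preceq R\preceq C_0\mathrm{Id}$,
$$j(R)\ge\min_{\mathcal A}\Big\{|\mathcal A|\log q+\tfrac12\log\det(\mathrm{Id}+R_{H(\mathcal A)})\Big\}-o(r).$$

We take $C_0$ sufficiently large in terms of $\beta$ and $\tau$.

> **Algorithm 1 (Least favorable signal).**
>
> **Input:** $D$, the groups, and the codebooks.
>
> (i) Give every row and every column an independent uniform label $(\ell_0,\dots,\ell_m)\in\{1,\dots,q\}^{m+1}$.
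>
> (ii) From the row labels, form $U^\circ\in\mathbb R^{p\times r}$ with rows $(\mathbf c_0(\ell_0),\dots,\mathbf c_m(\ell_m))/\sqrt p$. From the column labels, form $V^\circ\in\mathbb R^{n\times r}$ in the same way, dividing by $\sqrt n$.
>
> (iii) Apply Gram–Schmidt to the columns of $U^\circ$ in the order $G_0,\dots,G_m$, and to those of $V^\circ$ in the order $G_m,\dots,G_0$. Call the results $U$ and $V$.
>
> (iv) Build the row tree by reading the bits of $\ell_0,\dots,\ell_m$. Build the column tree by reading the bits of $\ell_m,\dots,\ell_0$.
>
> **Output:** $S=UDV^\top$.

Because the orders are opposite, the contribution of group $a$ is constant on a grid of $q^{a+1}\times q^{m+1-a}$ blocks. These grids lie along a hyperbolic cross, and (2) charges only for their common size $q^{m+2}$. Each tree nevertheless distinguishes $q^{m+1}$ labels. For large $m$, rows and columns can therefore each carry almost $\log K$ nats per index.

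**Proposition 3.2.** Suppose Assumption 2.1 holds. On an event of probability $1-o(1)$, the output lies in $\mathcal O(\mathbf d)$, and it also lies in $\mathcal H$ if $q^{m+3}\le K$. Redefine $S$ off this event to be one fixed matrix obtained on it. Then
$$\mathbb E\|S-U^\circ DV^{\circ\top}\|_F^2=o(r).$$

Let $S^\circ$ be the contribution of groups $1,\dots,m$ to $U^\circ DV^{\circ\top}$. Above the threshold rate, it carries the largest information allowed by (8).

**Proposition 3.3.** Suppose Assumption 2.1 holds. Suppose also that the empirical law of $(d_i)_{i\in G_a}$ tends to $\nu$ for each $a\ge1$, and that $(\log q)/b\to\rho'\in(\rho_*,\infty]$. For each fixed $t$ sufficiently close to $1$,
$$I_{S^\circ}(t)=mb\int\mathcal I(\sqrt t\,s)\,d\nu(s)+o(r).$$

## 4 Theoretical Guarantees

**Theorem 4.1 (Threshold for improving on $\mathcal{OS}$).** Suppose Assumption 2.1 holds, and let $\Theta=\mathcal H\cap\mathcal O(\mathbf d)$. There is $c=c(\beta,\tau)>0$ such that
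$$\min\Big\{1,\frac\rho{\rho_*}\Big\}\overline{\mathcal R}\ \le\ \liminf\frac{\mathfrak M(\Theta)}r\ \le\ \limsup\frac{\mathfrak M(\Theta)}r\ \le\ \overline{\mathcal R}-c\,(\rho_*-\rho)_+ .$$
Consequently, the ratio of the maximal risk of $\widehat S_{\mathcal{OS}}$ to $\mathfrak M(\Theta)$ tends to one if and only if $\rho\ge\rho_*$.

**Remark 4.2.** The three terms of (5) correspond to three ways of describing the signal. One can list both sets of labels. One can list the row labels and leave the right singular vectors unstructured. Or one can do the reverse. Smoothness helps precisely when one of these descriptions costs less than $\overline{\mathcal I}$ per component.

For square matrices we can also find the exact size of the gain. By (6), the function $\Gamma=\mathcal R\circ\mathcal I^{-1}$ is continuous and increasing. The next result says that, within formula (11), Gaussian spikes of equal strength have the largest error for a given amount of information.

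**Proposition 4.3 (Low-rank Stam inequality).** Let $p=n$, and let $U,V$ be as in Theorem 2.3. Suppose each has deterministic rows that span $\mathbb R^r$. Then (11) at $t=1$ has a minimizer satisfying
$$\operatorname{tr}(\Sigma_U\Sigma_V-AB)\le r\,\Gamma\big(F(1)/r\big).$$

**Theorem 4.4 (Exact minimax constant).** Let $p=n$, suppose (i)–(iv) of Assumption 2.1 hold, and fix $0<d\le\tau^{-1}$. Define $d_\rho$ by $\mathcal I(d_\rho)=2\rho$, with $d_\infty=\infty$. Then
$$\frac1r\,\mathfrak M\big(\{S\in\mathcal H:\operatorname{rank}S\le r,\ \|S\|\le d\}\big)\longrightarrow\mathcal R(d\wedge d_\rho).$$

**Corollary 4.5.**

(i) **No improvement at small rank.** Suppose (i), (ii) and (v) of Assumption 2.1 hold, $nL\to\infty$, and $r=o(\log\min\{n,nL\})$. For every $\alpha>0$,
$$\mathfrak M(\mathcal H\cap\mathcal O(\mathbf d))=(1+o(1))\sum_i\mathcal R(d_i).$$

(ii) **Recovery below the BBP threshold.** Suppose Assumption 2.1 holds, $p=n$, and all $d_i\le1$. Then
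$$\mathfrak M(\mathcal H\cap\mathcal O(\mathbf d))=(1+o(1))\min\Big\{\sum_id_i^2,\ \frac4\alpha\log(nL)\Big\}.$$

**Remark 4.6.** Take fixed, distinct, supercritical $d_i$ and $1\ll K\le n^{1-\tau}$. In Frobenius units, the bound of [1, Theorem 4.6] is $(K/n^2)^{2\alpha/(2\alpha+1)}$ up to logarithms, which tends to zero. By Corollary 4.5(i), every estimator has worst-case risk at least $\sum_i\mathcal R(d_i)-o(1)$. Thus neither that rate nor any constant-factor improvement on $\mathcal{OS}$ holds uniformly over the signals meeting the spectral and tree assumptions.

The assumptions of [1] also draw the singular vectors from matrices with i.i.d. entries. Our signals are not drawn that way, and we make no claim about that average-case setting. Our results also leave room for gains on particular matrices, such as those in the experiments of [1].

## 5 Numerical Examples

The following values are evaluations of the limiting formulas. For $p=n$ and $d=2$, the maximal risk of $\mathcal{OS}$ is $1.75$ per component. The transition occurs at $r\approx1.32\log K$, and Theorem 4.4 gives:

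| $r/\log K$ | $\le1.32$ | $2$ | $3$ | $4$ | $8$ |
|---|---|---|---|---|---|
| Minimax risk per component | 1.75 | 1.54 | 1.25 | 1.00 | 0.50 |
| Ratio to $1.75$ | 1 | 0.88 | 0.72 | 0.57 | 0.29 |

For $\beta=1/2$ and all $d_i=2$, the three terms of (5) are $0.87$, $0.99$ and $0.75$. In this example the row labels alone determine the threshold.

## 6 Discussion and Future Directions

In the regime studied here, unknown tree regularity lowers the worst-case leading constant only once the rank is of order $\log(nL)$. For square matrices, recovery below the BBP threshold becomes possible when the total signal energy exceeds $(4/\alpha)\log(nL)$ by a fixed factor.

Our upper bounds use the minimax theorem, so it remains open whether an efficient procedure, such as the alternating scheme suggested in [1], attains any of this gain. We have also not determined the exact constant for rectangular matrices when $\rho<\rho_*$, the threshold when $K\ge n$, or its analogue under separable noise.

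## Appendix A. Proofs of the Main Results

### A.1 Proof of Proposition 2.2

Write $S_i=d_i\mathbf u_i\mathbf v_i^\top$, and let $f(Y)$ denote the result of applying $f$ to the singular values of $Y$. Let $f$ be continuous, of polynomial growth, with $f(0)=0$. We claim that, uniformly in $s\in[0,1]$,
$$\mathbb E\langle S,f(Z+sS)\rangle=\sum_i\mathbb E\langle S_i,f(Z+sS_i)\rangle+o(r). \tag{12}$$

For an odd monomial $f$, expand $\mathbf u_i^\top f(Z+sS)\mathbf v_i$. There are $O(r^{\deg f})$ terms. Each is a product of bilinear forms in which an alternating word in $Z,Z^\top$ stands between two signal vectors. A term involving some $S_j$ with $j\ne i$ contains a form whose two vectors have different indices. By orthogonal invariance, that form is $O(n^{-1/2})$ in $L^2$. The other factors are bounded by powers of $\|Z\|$.

This proves (12) for odd polynomials. The general case follows from Weierstrass approximation, the bound $\sum d_i=O(r)$, and the Gaussian tail of $\|Z\|$.

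Now choose a Lipschitz $C^1$ function $\eta$ that is uniformly within $\epsilon$ of $\varphi^*$ and vanishes on a neighborhood of $[0,1+\sqrt\beta]$. Then
$$\|\eta(\widetilde S)-S\|_F^2=\|\eta(Z)\|_F^2+\int_0^1\langle S,(\eta^2)'(Z+sS)\rangle\,ds-2\langle S,\eta(\widetilde S)\rangle+\|S\|_F^2 .$$
The first term has exponentially small mean. By (12), the risk of $\eta$ is the sum of its rank-one risks, up to $o(r)$. Each of these is $\mathcal R(d_i)+O(\epsilon)+o(1)$ by [2, 4]. The convergence is uniform in $d_i$, since $Y\mapsto\eta(Y)$ is Lipschitz in Frobenius norm.

Finally, $\|Z\|\le1+\sqrt{\beta_n}+n^{-1/3}$ outside an event of probability $e^{-n^{1/3}/2}$. When this bound holds, at most $r$ singular values of $\widetilde S$ exceed that level, so $\|\widehat S_{\mathcal{OS}}-\eta(\widetilde S)\|_F\le\epsilon\sqrt r$ for large $n$. Let $\epsilon\downarrow0$. ∎

### A.2 Proof of Lemma 3.1

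Draw all codewords as independent standard Gaussian vectors. With probability tending to one, their squared norms are $O(\log q)$, the empirical means are $o(1)$, and the empirical covariances are within $o(1)$ of $\mathrm{Id}$ in operator norm. By (9), centering and whitening then change $j$ by $o(r)$. It suffices to treat the original codewords.

If $r$ is constant, their empirical laws converge to the Gaussian law in Wasserstein distance. Then (9) gives $j(R)=\frac12\log\det(\mathrm{Id}+R)+o(1)$, which suffices.

Suppose $r\to\infty$. We use the Jensen argument for soft covering, as in [17]. Let $y=R^{1/2}\mathbf c+g$. Let $\phi(y\mid\mathbf c_{\mathcal A})$ be its density given the blocks in $\mathcal A$, when the other blocks are standard Gaussian. Put
$$\iota_{\mathcal A}=\log\frac{\phi(y\mid\mathbf c)}{\phi(y\mid\mathbf c_{\mathcal A})}.$$

Given the codebooks, the density of $y$ is an average over $q^m$ labels. At most $q^{m-|\mathcal A|}$ of them agree with the true label exactly on $\mathcal A$. Averaging over the unused codewords inside the logarithm gives
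$$\mathbb Ej(R)\ge-\mathbb E\log\sum_{\mathcal A}q^{-|\mathcal A|}e^{-\iota_{\mathcal A}}\ge\mathbb E\min_{\mathcal A}\{|\mathcal A|\log q+\iota_{\mathcal A}\}-m\log2 .$$
Each $\iota_{\mathcal A}$ equals $\frac12\log\det(\mathrm{Id}+R_{H(\mathcal A)})$ plus half the difference of two $\chi^2_{mb}$ variables. Since $m$ is fixed, the claimed bound holds in expectation with error $O(\sqrt r)$.

By (9), $j(R)$ is a $\sqrt{C_0r/q}$-Lipschitz function of the codewords. It therefore deviates from its mean by more than $1$ with probability at most $2e^{-q/(2C_0r)}$. The matrices $R^{1/2}$ have a $1/r$-net in operator norm of size $e^{O(r^2\log r)}$. By (9), passing to this net changes $j$ and each log-determinant by $O(1)$. Since $q\ge e^{c'r}$ for some $c'>0$, a union bound completes the proof. ∎

### A.3 Proof of Proposition 3.2

**Step 1: Orthonormalization.** The rows are independent and isotropic, so
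$$\mathbb E\|U^{\circ\top}U^\circ-\mathrm{Id}\|_F^2=O(n^{-1}\log^2n),$$
and likewise for $V^\circ$. With probability $1-o(1)$, both norms are at most $n^{-1/4}$. The triangular Gram–Schmidt factors are then within $O(n^{-1/4})$ of $\mathrm{Id}$ in Frobenius norm, by the perturbation bound for Cholesky factors [22, Theorem 10.8].

On this event, $S\in\mathcal O(\mathbf d)$ and $\|S-U^\circ DV^{\circ\top}\|_F=O(n^{-1/4})$. Also, the rows of $U$ and $V$ have squared norms $O(n^{-1}\log q)$.

We have $\mathbb E\|U^\circ DV^{\circ\top}\|_F^2=\sum d_i^2$. Any subevent of probability $1-o(1)$ already accounts for all but $o(r)$ of this expectation. Its complement therefore contributes $o(r)$ to the mean squared distance.

**Step 2: Trees.** Suppose $q^{m+3}\le K\le n^{1-\tau}$. By Chernoff's bound, with probability $1-o(1)$ every label has frequency between $0.9q^{-m-1}$ and $1.1q^{-m-1}$, among both rows and columns. Every split by a bit then has ratios in $[0.45,0.55]$.

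After the last bit, halve all folders as evenly as possible, the same number of times, until their sizes lie between $2$ and $6$. Then split them into singletons. Both trees are balanced.

**Step 3: Smoothness.** The $G_a$-coordinates of a row of $U$ depend on its label only through $\ell_0,\dots,\ell_a$. Those of a row of $V$ depend on its label only through $\ell_a,\dots,\ell_m$.

The mixed difference in (2) is $(U_x-U_{x'})D(V_y-V_{y'})^\top=O(n^{-1}\log q)$. If it is nonzero, then for some $a$ the labels of $x,x'$ differ among digits $0,\dots,a$, and those of $y,y'$ differ among digits $a,\dots,m$. In that case
$$d_X(x,x')\,d_Y(y,y')\ge q^{-(a+1)}q^{-(m+1-a)}=q^{-m-2}.$$
The Hölder constant is thus $O(n^{-1}q^{\alpha(m+2)}\log q)$. For large $n$, this is at most $n^{-1}q^{\alpha(m+3)}\le L$. ∎

### A.4 Proof of Proposition 3.3

Discard $G_0$. The upper bound follows from Step 1 of A.3, together with (8) and (9).

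The threshold (5) is continuous under rescaling of $\nu$, so it suffices to prove the lower bound at $t=1$. We write $\beta$ for $\beta_n$, which changes the final bound by $o(r)$.

**Step 1: Choice of test matrices.** Apply Theorem 2.3 to $U^\circ$ and $V^\circ D$. Their second moments are $\mathrm{Id}$ and $D^2$, and their information functions are $\beta j(B/\beta)$ and $j(DAD)$.

Take a minimizer $(A,B)$ in (11). Test $\psi_U^*(A)$ at $B$ and $\psi_V^*(B)$ at $\mathrm{Id}-E$. For every $0\preceq E\preceq\mathrm{Id}$, this gives
$$F(1)\ge\beta j(B/\beta)+j\big(D(\mathrm{Id}-E)D\big)+\tfrac12\operatorname{tr}E(D^2-B).$$

Let $\mathcal A$ attain the minimum in Lemma 3.1 at $B/\beta$, and put $H=H(\mathcal A)$. Choose $E_H=(\mathrm{Id}+B_H/\beta)^{-1}$, with $E$ zero outside $H\times H$. Then
$$\tfrac\beta2\log\det(\mathrm{Id}+B_H/\beta)-\tfrac12\operatorname{tr}(EB)=\operatorname{tr}\kappa(E_H).$$
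Next let $\mathcal A'$ attain the minimum at $W=D(\mathrm{Id}-E)D$, and put $H'=H(\mathcal A')$. We obtain
$$F(1)\ge(\beta|\mathcal A|+|\mathcal A'|)\log q+\operatorname{tr}\kappa(E_H)+\tfrac12\operatorname{tr}(ED^2)+\tfrac12\log\det(\mathrm{Id}+W_{H'})-o(r).$$

**Step 2: Separation of coordinates.** Let $J=H\cap H'$. Fischer's determinant inequality gives
$$\operatorname{tr}\kappa(E_H)\ge\operatorname{tr}\kappa(E_J)+\sum_{i\in H\setminus J}\kappa(E_{ii}).$$
The matrix $W_{H'}$ is the direct sum of $W_J$ and $\operatorname{diag}(d_i^2)_{i\in H'\setminus J}$. Hence each $i\in H\setminus J$ contributes at least $\mathcal C_1(d_i)$, and each $i\in H'\setminus J$ contributes $\mathcal C_2(d_i)$.

With $\chi(w)=w-\log(1+w)$, the remaining terms are
$$\operatorname{tr}\kappa(E_J)+\tfrac12\operatorname{tr}D_J^2-\tfrac12\operatorname{tr}\chi(W_J).$$
Let $e_i$ be the eigenvalues of $E_J$, indexed so that $1-e_i$ and $d_i$ are ordered alike. By Horn's inequality for singular values of products, the eigenvalues of $W_J$ are weakly majorized by the numbers $d_i^2(1-e_i)$. Since $\chi$ is increasing and convex, (3) shows that the last display is at least $\sum_{i\in J}\mathcal I(d_i)$.

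**Step 3: Summation over groups.** A group belongs to neither of $\mathcal A,\mathcal A'$, to the first only, to the second only, or to both. Up to $o(r)$, it contributes at least
$$b\overline{\mathcal I},\qquad \beta\log q+b\overline{\mathcal C}_2,\qquad \log q+b\overline{\mathcal C}_1,\qquad(1+\beta)\log q,$$
respectively. Since $\rho'>\rho_*$, all four are at least $b\overline{\mathcal I}$ for large $n$. ∎

### A.5 Discretization of the Mixed Hölder Class

Call a matrix a *contraction* if its operator norm is at most one.

**Lemma A.1.** Suppose (i)–(iv) of Assumption 2.1 hold, and put $k=\lceil K/B_L\rceil$. There are finite sets $\mathcal U\subset\mathbb R^{p\times r}$ and $\mathcal V\subset\mathbb R^{n\times r}$ of contractions with the following properties.

(a) Each member has at most $k$ distinct rows. Each set is a union of $e^{o(n)}$ orbits under row permutations. Hence $\log|\mathcal U|\le p\log k+o(n)$ and $\log|\mathcal V|\le n\log k+o(n)$.

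(b) Let $S=UDV^\top\in\mathcal H$, where $U,V$ are contractions and $\|D\|\le\tau^{-1}$. Then $\|S-\check UD\check V^\top\|_F=O(1)$ for some $\check U\in\mathcal U$ and $\check V\in\mathcal V$.

*Proof.* Partition the rows into maximal folders of relative size at most $1/K$. Each has relative size greater than $B_L/K$, so there are at most $k$ of them. Let $P$ average over these folders. Define $P'$ in the same way for the columns, and let $P_0'$ average over all columns.

Each entry of $(\mathrm{Id}-P)S(\mathrm{Id}-P_0')$ is an average of mixed differences, so its magnitude is at most $LK^{-\alpha}=1/n$. The matrix $(\mathrm{Id}-P)SP_0'$ has rank at most one and norm at most $\tau^{-1}$. Thus $\|(\mathrm{Id}-P)S\|_F=O(1)$. The same argument for columns gives $\|S-PSP'\|_F=O(1)$.

In the basis of normalized folder indicators, $PU$ is a contraction with at most $kr$ entries. Round it to a $1/n$-net of such contractions in operator norm. This net has at most $(3n)^{kr}$ elements, and there are at most $(p+1)^k$ lists of folder sizes. The number of orbits is therefore $e^{O(kr\log n)}=e^{o(n)}$. Treat $P'V$ likewise. ∎

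### A.6 Proof of Theorem 4.1

**Step 1: Lower bound.** If $\rho=\infty$, take $m=\theta=1$ and $G_0=\emptyset$. Otherwise fix $0<\theta<\min\{1,\rho/\rho_*\}$, and choose $m$ so that
$$\rho':=\frac{m\rho}{(m+3)\theta}>\rho_* .$$
Put $b=\lfloor\theta r/m\rfloor$. Choose groups whose spectra tend to $\nu$; when $\rho<\infty$, a random assignment does this because $r\to\infty$. Let $q$ be the largest power of two with $q^{m+3}\le K$.

Proposition 3.2 gives a prior on $\Theta$. Reveal digit $\ell_0$ of every row and column, which can only decrease the Bayes risk. By (9), the conditional information is $I_{S^\circ}(t)+o(r)$. For $t>1$ close to $1$, Proposition 3.3 and (7) give
$$\liminf\frac{\mathfrak M(\Theta)}r\ge\frac{2\theta}{t-1}\int\big[\mathcal I(\sqrt t\,s)-\mathcal I(s)\big]\,d\nu(s).$$
By (4), the right side tends to $\theta\overline{\mathcal R}$ as $t\downarrow1$. Taking the supremum over $\theta$ proves the lower bound.

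For $\rho\ge\rho_*$, the upper bound is Proposition 2.2. From now on assume $\rho<\rho_*$, so that $r\to\infty$. For a prior $\pi$, write $I_\pi$ and $\operatorname{mmse}_\pi$ for the values at $t=1$.

**Step 2: Smooth priors carry less information.** Let $\pi$ be a finitely supported prior on $\Theta$. By Lemma A.1 and (9), replacing $S$ by $\check UD\check V^\top$ changes $I_\pi$ by $O(\sqrt r)$. The mutual information of the new signal is at most $\log|\mathcal U|+\log|\mathcal V|$.

Given the contraction $\check U$, the observation can be simulated from $D\check V^\top$ plus white noise of variance $1/n$. Row $i$ of $D\check V^\top$ has energy at most $d_i^2$. By the capacity bound for Gaussian channels, the mutual information is therefore also at most $\log|\mathcal U|+n\sum_i\mathcal C_2(d_i)$.

Exchanging the two factors gives a third bound. Uniformly in $\pi$,
$$\frac{I_\pi}r\le\min\{(1+\beta)\rho,\ \beta\rho+\overline{\mathcal C}_2,\ \rho+\overline{\mathcal C}_1\}+o(1)\le\overline{\mathcal I}-(1\wedge\beta)(\rho_*-\rho)+o(1). \tag{13}$$

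**Step 3: Comparison with the invariant prior.** The group $SO(p)\times SO(n)$ acts transitively on $\mathcal O(\mathbf d)$. Let $Q$ be the invariant prior, and let $\pi$ be any prior on $\mathcal O(\mathbf d)$. Denote the corresponding densities of $\widetilde S$ by $f_Q$ and $f_\pi$.

The density $f_Q$ is the group average of $f_\pi$. Since $\log f_Q$ is invariant, $\int f_\pi\log f_Q=\int f_Q\log f_Q$. Hence
$$n(I_Q-I_\pi)=\int f_\pi\log(f_\pi/f_Q)\ge0. \tag{14}$$

Apply this to the output of Algorithm 1 with $m=1$, $G_0=\emptyset$ and $q=2^{\lceil Cr\rceil}$, for a large constant $C$. Membership in $\mathcal H$ is not needed here. Propositions 3.2 and 3.3, with (9), give
$$I_Q\ge r\overline{\mathcal I}-o(r). \tag{15}$$

**Step 4: From information to risk.** Let $h=f_\pi/f_Q$, and let $m_\pi,m_Q$ be the posterior means of $S$. Differentiating the Gaussian mixtures gives $\nabla\log h=n(m_\pi-m_Q)$.

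For fixed $Y$, the function $(O,O')\mapsto h(OYO'^\top)$ has mean one on the group. Its squared gradient in the Hilbert–Schmidt metric is at most $2\|Y\|^2\|\nabla h\|_F^2$. Haar measure on this group satisfies the logarithmic Sobolev inequality [21, Chapter 5]
$$\int\phi\log\phi\le\frac C{p\wedge n}\int\frac{|\nabla\phi|^2}\phi\qquad\text{for smooth }\phi>0\text{ with }\int\phi=1 .$$
Apply it for each $Y$, integrate against $f_Q$, and use (14):
$$I_Q-I_\pi\le C_\beta\,\mathbb E_\pi\big[\|\widetilde S\|^2\|m_\pi-m_Q\|_F^2\big]\le C_{\beta,\tau}\,\mathbb E_\pi\|m_\pi-m_Q\|_F^2+o(1).$$
The last step uses $\|m_\pi-m_Q\|_F^2\le4r\tau^{-2}$ and the Gaussian tail of $\|Z\|$.

The estimator $m_Q$ is equivariant, so its risk is the constant $\operatorname{mmse}_Q$ on $\mathcal O(\mathbf d)$. By orthogonality,
$$\mathbb E_\pi\|m_\pi-m_Q\|_F^2=\operatorname{mmse}_Q-\operatorname{mmse}_\pi .$$
Proposition 2.2 gives $\operatorname{mmse}_Q\le r\overline{\mathcal R}+o(r)$. Together with (13) and (15), this yields
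$$\operatorname{mmse}_\pi\le r\big(\overline{\mathcal R}-c(\rho_*-\rho)\big)+o(r),$$
uniformly over finitely supported priors on $\Theta$. The minimax theorem completes the proof. ∎

### A.7 Proof of Proposition 4.3

**Step 1: A stationary minimizer.** The minimum in (11) is attained, by compactness and lower semicontinuity. By convexity,
$$\max_{0\preceq A\preceq\Sigma_U}\{\tfrac12\operatorname{tr}(AB)-\psi_U^*(A)\}=\psi_U(B),$$
and the maximum is attained at $A=2\nabla\psi_U(B)$. We may therefore choose a minimizer with $A=2\nabla\psi_U(B)$. The deterministic rows ensure that $A\succ0$.

Minimality in $B$ gives $\frac12\operatorname{tr}(AB)-\psi_V^*(B)=\psi_V(A)$. Thus the supremum defining $\psi_V^*(B)$ is attained at the interior point $A$, and $B=2\nabla\psi_V(A)\succ0$.

It follows that $E=\Sigma_U-A$ and $E'=\Sigma_V-B$ are the Bayes error matrices in the channels defining $i_U(B)$ and $i_V(A)$. Substitution in (11) gives
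$$F(1)=\tfrac12\operatorname{tr}(EE')+i_U(B)+i_V(A).$$

Define $z\ge0$ and $w\le1$ by
$$rz=\operatorname{tr}(EE'),\qquad 2r(1-w)=\operatorname{tr}(EB)+\operatorname{tr}(E'A).$$
The quantity to be bounded is
$$M:=r^{-1}\operatorname{tr}(\Sigma_U\Sigma_V-AB)=z+2(1-w).$$
By (10) with $N=nr$, we have $i_U(B)\ge-\frac r2\log(1-\operatorname{tr}(EB)/r)$, and similarly for $V$. Hence $w>0$, and convexity of $-\log$ gives
$$\Phi:=F(1)/r\ge z/2-\log w. \tag{16}$$

**Step 2: The inequality $z\le w$.** The substitution $(U,V)\mapsto(UT,VT^{-\top})$ preserves all the traces above. We may therefore assume that $\Sigma_U=\Sigma_V=\operatorname{diag}(\delta_i)$.

Apply the best common linear estimator to every row of $U$. Since $p=n$, this gives $E\preceq(\Sigma_U^{-1}+B)^{-1}$, or equivalently
$$A^{-1}\preceq\Sigma_U^{-1}+\Sigma_U^{-1}B^{-1}\Sigma_U^{-1}.$$
The same inequality holds with $A$ and $B$ exchanged. Thus $s_i=(A^{-1})_{ii}+(B^{-1})_{ii}$ satisfies $s_i\le2/\delta_i+s_i/\delta_i^2$.

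If $\delta_i>1$, Cauchy–Schwarz now gives
$$A_{ii}+B_{ii}\ge4/s_i\ge2\delta_i-2/\delta_i ,$$
so $\delta_i(E_{ii}+E'_{ii})\le2$. If $\delta_i\le1$, the same bound follows from $E_{ii},E'_{ii}\le\delta_i$. Summing over $i$,
$$2r(1-w)+2rz=\operatorname{tr}(E\Sigma_V)+\operatorname{tr}(E'\Sigma_U)\le2r .$$

**Step 3: Optimization.** Step 2 and (16) give
$$M\le\min\{2-w,\ \ 2\Phi+2(1-w+\log w)\}.$$
If $\Phi\le1/2$, the second bound gives $M\le2\Phi=\Gamma(\Phi)$.

Otherwise write $\Phi=w_*/2-\log w_*$ with $w_*\in(0,1)$. On $(0,1]$ the first bound decreases and the second increases. Both equal $2-w_*$ at $w=w_*$, and $2-w_*=\Gamma(\Phi)$ by (6). ∎

### A.8 Proof of Theorem 4.4

For the lower bound, apply Theorem 4.1 with every $d_i=d\wedge d_\rho$. For this spectrum, $\rho_*\le\rho$. Proposition 2.2 gives the upper bound $\mathcal R(d)$. It remains to prove the upper bound $\mathcal R(d_\rho)=\Gamma(2\rho)$ when $\rho<\infty$.

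**Step 1: Reduction to independent rows.** Let $\pi$ be a finitely supported prior on the class. Write $S=d\,UV^\top$ with $U,V$ contractions, and approximate it by $d\,\check U\check V^\top$ using Lemma A.1. Mark the $s=\lfloor n/\log^2n\rfloor$ longest rows of each factor. The unmarked rows have squared norms at most $r/s$.

Apply independent uniform permutations to the rows and columns of $S$, and correspondingly to the factors. This cannot decrease the Bayes risk, since revealing the permutations restores the original problem. We continue to call the prior $\pi$.

Let $\xi$ record the multiset of rows of each factor, together with the positions and values of the marked rows. Its entropy is at most $o(n)+2s\log(nk)=o(n)$. Conditioning on $\xi$ therefore changes the normalized information by $o(1)$. Given $\xi$, the unmarked rows of the two factors are independent uniform arrangements of known multisets.

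We make three further changes, for each value of $\xi$.

- Replace each arrangement by i.i.d. draws from its empirical law. A value of multiplicity $n_c$ is drawn a number of times whose mean absolute deviation is at most $\sqrt{n_c}$. Correcting the excess draws at uniformly chosen positions couples the two versions so that at most $\sqrt{kn}$ rows differ in expectation. The mean squared change in the signal is at most $n^{-\tau/2}(\log n)^{O(1)}$. By (9), the normalized information changes by $o(1)$.
- Multiply the marked block of each factor, which is deterministic, by an orthogonal $s\times s$ matrix that equalizes its row norms. Such a matrix exists by the Schur–Horn theorem. The information is unchanged, and these rows now have squared norms at most $r/s$.
- Perturb the marked rows arbitrarily slightly so that they span $\mathbb R^r$.

After absorbing $d$ into one factor, Theorem 2.3 applies. Let $F_\xi$ be the resulting function (11). Uniformly in $\pi$, $\xi$ and $t\in[1/2,1]$,
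$$I_\pi(t)=\mathbb EF_\xi(t)+o(r),\qquad F_\xi(t)\le2\log k+o(1)=2\rho r+o(r).$$
The inequality holds because each of the $2n$ rows takes at most $k$ values.

**Step 2: Bounding the slope.** Fix $t\in[1/2,1)$. Apply Proposition 4.3 with one factor multiplied by $\sqrt t$. It gives a minimizer $(A,B)$ for $F_\xi(t)$ such that
$$t\operatorname{tr}(\Sigma_U\Sigma_V-AB)\le r\,\Gamma(2\rho)+o(r).$$
Using this same pair in $F_\xi(1)$ yields
$$F_\xi(1)-F_\xi(t)\le\frac{1-t}{2t}\,r\,\Gamma(2\rho)+o(r).$$
Average over $\xi$ and apply (7). We obtain $\operatorname{mmse}_\pi(1)\le r\Gamma(2\rho)/t+o(r)$, uniformly in $\pi$. Now apply the minimax theorem, let $n\to\infty$, and then let $t\uparrow1$. ∎

### A.9 Proof of Corollary 4.5

For (i), decrease $L$ if necessary so that $K\le n^{1-\tau}$, taking equality in that case. This shrinks $\mathcal H$ and leaves $\rho=\infty$. Pass to subsequences on which $r$ is constant or diverges. Theorem 4.1 gives the lower bound, and Proposition 2.2 gives the upper bound.

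For (ii), equation (6) gives $\overline{\mathcal R}=\int s^2\,d\nu(s)=4\rho_*$. The lower bound in Theorem 4.1 is therefore $\min\{\overline{\mathcal R},4\rho\}$. The zero estimator has limiting risk $\overline{\mathcal R}$ per component. Theorem 4.4 with $d=1$ gives the upper bound $\min\{1,4\rho\}$. ∎
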